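# Three Subspaces Defeat Every Semidefinite Model of Product Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Product quantization (PQ) splits the data space into $m$ orthogonal subspaces and clusters the data in each. With the cluster assignments fixed, the best split into two subspaces is given by an eigendecomposition. Mukherjee, Ravi, Peng and Singh proposed a semidefinite program (SDP) that extends this solution to larger $m$. We ask whether any SDP, however large, captures the quantization error of three subspaces up to some finite factor. The answer is no. In a single fixed dimension, every semidefinite relaxation has an infinite integrality gap. The proof shows that three subspaces can simulate any system of linear equations in an unknown projection, with dimension-free error bounds. As further consequences, the error of the best three-way split is NP-hard to approximate within $2^{\mathrm{poly}(d)}$, and the limiting error per channel of multichannel data cannot be computed within any constant factor.

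## 1. Introduction

Large-scale nearest neighbor search depends on short codes for high-dimensional vectors. Product quantization [14] obtains such codes by cutting $\mathbb R^d$ into $m$ orthogonal subspaces of dimension $r=d/m$, each with its own codebook. The codes improve when the subspaces are learned [9, 19], usually by alternating between the cluster assignments and the subspaces. The first step contains $k$-means and is expected to be hard. The second looks like principal component analysis.

The biresolution framework of Mukherjee et al. [18] makes the resemblance precise. Let $X\in\mathbb R^{d\times n}$ be the data and $H_j$ the normalized indicator matrix of the $j$th clustering. Put $C_j=XH_jH_j^TX^T$, and let $S_j=XX^T-C_j\succeq0$ be the within-cluster scatter. Let $\mathcal F(m,r)$ be the set of tuples $W=(W_1,\dots,W_m)$ of rank-$r$ orthogonal projections that sum to $I$. The quantization error and its minimum are

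$$\operatorname{err}_S(W)=\sum_j\operatorname{tr}(S_jW_j)=\|X\|_F^2-\sum_j\operatorname{tr}(C_jW_j),\qquad \operatorname{opt}(S)=\min_{W\in\mathcal F(m,r)}\operatorname{err}_S(W).\tag{1}$$

In [18], the set $\mathcal F(m,r)$ is relaxed to

$$W_j\succeq0,\qquad \sum_jW_j=I,\qquad \operatorname{tr}W_j=r.\tag{2}$$

**Scope of this paper.** Relaxation (2) is exact for $m=2$. Lemma 3.2 of [18], whose proof is only sketched, asserts rank-$r$ optima for every $m$. This is false (see Section 2.1), but the failure might seem easy to repair. One could add variables and constraints, or settle for a constant factor. In practice $m$ is small, so a cost exponential in $m$ would also be acceptable. We ask whether any such repair exists for $m=3$.

**Contributions.** We prove the following for every fixed $m\ge3$.

a) For every $r$ above an absolute constant, every semidefinite relaxation of $\mathcal F(m,r)$, of any size, has infinite integrality gap for (1). No complexity assumption is used (Theorem 4.3).

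b) Approximating $\operatorname{opt}(S)$ within $2^{d^a}$ is NP-hard for every constant $a$. When $I\preceq S_j\preceq\kappa I$, a factor $\kappa$ is trivial and a factor $\Omega(\kappa^{1/11})$ is NP-hard. The maximization form in [18] is NP-hard to approximate within some constant (Theorem 5.2).

c) No algorithm approximates $\lim_{s\to\infty}\operatorname{opt}(S\otimes I_s)/s$ within any constant factor (Theorem 5.3).

For $m=2$ all of these quantities are given by one eigendecomposition, so the threshold is sharp. The three results come from a single construction (Theorem 3.2).

**Background and related work.** Maximizing $\sum_j\operatorname{tr}(C_jW_j)$ is a problem on sums of heterogeneous quadratic forms [3]. Gilman, Burer and Balzano [10] studied the rank-one version of (2). They proved tightness near commuting instances and showed that it can fail in general. Cory-Wright and Pauphilet [6] obtained a $1/3$-approximation by SDP for a wider class of maximization problems. Result a) shows that no such guarantee holds for the error itself.

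General quadratic objectives are hard over unitary groups and flag manifolds [4, 24]. Closer to our setting, Chen and Xia [5] and Shu [23] proved exact NP-hardness for two structured trace problems. These results do not cover (1) with bounded $m$. The closest predecessor of a) is Scheiderer's theorem that some convex semialgebraic sets have no *exact* semidefinite representation [22], which Fawzi extended to separable states [8]. We adapt their local argument to exclude every finite factor. In quantum terms, $\mathcal F(m,r)$ consists of real projective measurements. In dimensions two and three, mixtures of projective measurements do have semidefinite descriptions [20].

Several of our ingredients have precedents. Packing many relations into a few block matrices is standard in the theory of wild $*$-algebras [17], and encodings by projections also appear in a recent uncomputability result for network capacity [25]. Lemma 2.2 uses the construction of quantum expanders from irreducible representations [12]. The weakly coupled auxiliary space in Section 3.1 is in the spirit of perturbation gadgets [16]. Result c) relies on $\mathrm{MIP}^*=\mathrm{RE}$ [15], in a form due to Culf and Mastel [7].

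## 2. An intermediate model based on one projection

### 2.1. Preliminaries

All matrices are real, and all projections are orthogonal. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{op}$ for the operator norm. Unless stated otherwise, $\lesssim$ and $\asymp$ hide absolute constants.

Every positive semidefinite tuple $S$ comes from data. Write $S_j=G_jG_j^T$ with factors of equal width, and take $X=[G_1,-G_1,\dots,G_m,-G_m]$. Let the $j$th clustering put the columns of $[G_j,-G_j]$ into one cluster and leave all other columns as singletons. Its within-cluster scatter is $2S_j$, and $XX^T=2\sum_jS_j$. We ignore the factor 2.

**Two subspaces.** Here $\operatorname{err}_S(W)=\operatorname{tr}S_2+\operatorname{tr}((S_1-S_2)W_1)$. As observed in [18], Fan's theorem gives the optimum of both (1) and (2) from the $r$ smallest eigenvalues of $S_1-S_2$.

**Three subspaces.** The familiar trine measurement already breaks (2). Let $u_1,u_2,u_3\in\mathbb R^2$ be unit vectors at mutual angles of $120^\circ$. Take $r=2$ and $S_j=(I-u_ju_j^T)\otimes I_3$. The point $W_j=\frac23u_ju_j^T\otimes I_3$ satisfies (2) and has error zero. Any feasible point of error zero has the form $W_j=u_ju_j^T\otimes A_j$. Since the matrices $u_ju_j^T$ are linearly independent, $A_j=\frac23I$. So the unique optimum of (2) has rank 3, and $\operatorname{opt}(S)>0$.

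We will often round a symmetric matrix $A$ to its spectral projection $[A]$ for the interval $(\frac12,\infty)$.

**Lemma 2.1.**

1. *$\|A-[A]\|\le2\|A^2-A\|$.*
2. *If $0\preceq A\preceq I$, then $\|A-[A]\|^2\le\operatorname{tr}(A-A^2)$.*
3. *Let $\mathcal A$ be the commutant of a finite group of orthogonal matrices. Every projection $q$ is within $2\operatorname{dist}(q,\mathcal A)$ of a projection in $\mathcal A$.*

*Proof.* The first two claims hold eigenvalue by eigenvalue. For the third, let $A$ be the average of the conjugates of $q$ under the group. This is the orthogonal projection of $q$ onto $\mathcal A$. It satisfies $0\preceq A\preceq I$ and
$$\operatorname{tr}(A-A^2)=\|q\|^2-\|A\|^2=\|q-A\|^2.$$
Now apply the second claim, noting that $[A]\in\mathcal A$. □

### 2.2. Five equations suffice

A *system* on $\mathbb R^N$ is a list of equations

$$R_b(qY_b-Z_b)=0,\qquad b=1,\dots,k,\tag{3}$$

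in an unknown projection $q$ of any rank. Each $R_b$ is a projection, and $\|Y_b\|_{op},\|Z_b\|_{op}\le1$. The *residual* is
$$\operatorname{res}(q)=\sum_b\|R_b(qY_b-Z_b)\|^2.$$
Its square root is $\sqrt k$-Lipschitz in $q$.

Commutation with a symmetric involution $\rho$ is one equation of this form, namely $Rq(I-R)=0$ with $R=(I+\rho)/2$. Its residual is $\frac18\|\rho q\rho-q\|^2$.

The group $GL_3(\mathbb Z)$ is generated by four involutions $\gamma_1,\dots,\gamma_4$: the two adjacent transpositions, $\operatorname{diag}(-1,1,1)$, and $\left(\begin{smallmatrix}-1&1\\0&1\end{smallmatrix}\right)\oplus1$. Indeed, the product of the last two is an elementary matrix. The group has Kazhdan's property (T) [1]. Thus, in every orthogonal representation, the squared distance from a vector $\xi$ to the invariant subspace is $\lesssim\sum_i\|\gamma_i\xi-\xi\|^2$.

**Lemma 2.2.** *From a system of $k$ equations on $\mathbb R^N$, one can construct in polynomial time a system of five equations on $\mathbb R^L\otimes\mathbb R^N$, where $L\asymp k$ depends only on $k$. Its residual satisfies $\operatorname{res}'(I\otimes q)=\operatorname{res}(q)$. For every projection $q'$ there is a projection $q$ with*
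$$\|q'-I\otimes q\|^2+\operatorname{res}(q)\lesssim\operatorname{res}'(q').$$

*Proof.* Choose an odd prime $\ell$ with $\sqrt k\le\ell\lesssim\sqrt k$, and let $\chi$ be its Legendre symbol. Consider the real functions on $\mathbb F_\ell^3\setminus\{0\}$ with $f(\lambda x)=\chi(\lambda)f(x)$. They form a space of dimension $L=\ell^2+\ell+1$, on which $GL_3(\mathbb Z)$ acts by signed permutation matrices. Let $\rho_i$ be the matrix of $\gamma_i$. It is a symmetric involution.

Only scalars commute with this action. To see this, note that a commuting operator has an invariant kernel $K(x,y)$ that transforms by $\chi$ in each variable. The image of the group contains $SL_3(\mathbb F_\ell)$, which is transitive on linearly independent pairs. For such a pair and a nonresidue $\lambda$, we get $K(x,y)=K(\lambda x,y)=-K(x,y)$. Hence $K$ vanishes on independent pairs, and $K(x,x)$ is constant by transitivity.

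The first four new equations ask that $q'$ commute with each $\rho_i\otimes I$. The fifth is the direct sum of the $k$ given equations and $L-k$ zero equations. Then $\operatorname{res}'(I\otimes q)=\operatorname{res}(q)$.

For the converse, apply property (T) to the conjugation action, whose invariants are the matrices $I\otimes A$. By Lemma 2.1(3), some projection $q$ satisfies $\|q'-I\otimes q\|^2\lesssim\operatorname{res}'(q')$. The Lipschitz bound for the fifth equation then gives $\operatorname{res}(q)\lesssim\operatorname{res}'(q')$. □

## 3. Asking three subspaces to solve a system

All our instances have $S_3=\dots=S_m$, so the error depends only on $W_1$, $W_2$ and $W_3+\dots+W_m$. We rename the last sum $W_3$. A *triple* is a decomposition $I=W_1+W_2+W_3$ into projections of ranks $r$, $r$ and $(m-2)r$. Every triple comes from a point of $\mathcal F(m,r)$.

### 3.1. Nested equations: tilting the subspaces

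The objective (1) is a sum of one-sided terms $\|W_jG\|^2$, whereas (3) multiplies the unknown on both sides. The third subspace supplies the missing side. We force the first two subspaces to tilt slightly, in a direction that depends on how they divide a common space. The third subspace must tilt with them, and we charge for its tilt from the other side.

Several equations can share the third subspace if they are imposed at different scales and their left factors are nested. Consider a system

$$\Pi_a(pY_a-Z_a)=0,\qquad a=1,\dots,10,\qquad \Pi_1\preceq\dots\preceq\Pi_{10},\tag{4}$$

on $\mathbb R^D$, with $D$ even. Let $m\ge3$, $r\ge10D$ and $0<t\le1$.

Divide the coordinates of $\mathbb R^{mr}$ into eleven copies of $\mathbb R^D$ and three padding blocks. Let $\iota,\iota_1,\dots,\iota_{10}$ be the inclusions of the copies. Let $\Lambda_1,\Lambda_2,\Lambda_3$ project onto the padding blocks, whose dimensions are $r-D/2$, $r-D/2$ and $(m-2)r-10D$. With $\theta_a=t^{11-a}$, define

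$$G_{1a}=\theta_a^{-1}\iota_a+\iota(Z_a-Y_a),\qquad G_{2a}=\theta_a^{-1}\iota_a+\iota Z_a,\qquad G_{3a}=\theta_a^{-1}\iota\Pi_a,$$

$$S_j=\sum_aG_{ja}G_{ja}^T+\sum_{i\ne j}\Lambda_i\qquad(j=1,2,3).\tag{5}$$

Note that $\|S_j\|_{op}\lesssim t^{-20}$.

**Lemma 3.1.**

1. *Every projection $p$ of rank $D/2$ gives a triple $W$ with*
$$\operatorname{err}_S(W)\lesssim t^2D+t^{-20}\operatorname{res}(p),\qquad\|\iota^TW_1\iota-p\|_{op}\lesssim t^2.$$
*This triple depends analytically on $(p,t)$, including at $t=0$.*
2. *For every triple $W$ there is a projection $p$ with*
$$\operatorname{res}(p)+\|\iota^TW_1\iota-p\|^2\lesssim\operatorname{err}_S(W)+t^2D.$$

*Proof.* (1) Put
$$T=\sum_a\theta_a\iota_a(pY_a-Z_a)^T,\qquad M=(I+T^TT)^{-1/2},\qquad J=(\iota+T)M.$$
Then $J$ is an isometry and $\|M-I\|_{op}\lesssim t^2$. Define
$$W_1=JpJ^T+\Lambda_1,\qquad W_2=J(I-p)J^T+\Lambda_2,\qquad W_3=I-W_1-W_2.$$
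This is a triple for every real $t$, and it is analytic in $(p,t)$. Since $\iota^TW_1\iota=MpM$, the second estimate holds.

The padding terms in (5) contribute no error. Direct multiplication gives
$$G_{1a}^T(\iota+T)=-Y_a^T(I-p),\qquad G_{2a}^T(\iota+T)=Y_a^Tp.$$
As $(I-p)Mp=(I-p)(M-I)p$, the first two subspaces contribute $\lesssim t^4D$.

For the third subspace, $W_3(\iota+T)=0$ implies
$$\|W_3G_{3a}\|^2\le\theta_a^{-2}\|T\Pi_a\|^2=\sum_c(\theta_c/\theta_a)^2\,\|\Pi_a(pY_c-Z_c)\|^2.$$
For $c<a$ we have $\theta_c/\theta_a\le t$, so these terms total $\lesssim t^2D$. For $c\ge a$ we have $\Pi_a=\Pi_a\Pi_c$, so these terms total at most $t^{-20}\operatorname{res}(p)$.

(2) Write $\eta=\operatorname{err}_S(W)$ and $\hat p=\iota^TW_1\iota$. Since $W_1+W_2=I-W_3$,
$$W_1G_{1a}+W_2G_{2a}=(I-W_3)(\theta_a^{-1}\iota_a+\iota Z_a)-W_1\iota Y_a.$$
Multiplying on the left by $\Pi_a\iota^T$ and rearranging gives
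$$\Pi_a(\hat pY_a-Z_a)=-\Pi_a\iota^T(W_1G_{1a}+W_2G_{2a})-(W_3G_{3a})^T(\iota_a+\theta_a\iota Z_a).$$
Because $\sum_{j,a}\|W_jG_{ja}\|^2\le\eta$, we obtain $\operatorname{res}(\hat p)\lesssim\eta$.

It remains to round $\hat p$. We have $0\preceq\hat p\preceq I$ and
$$\operatorname{tr}(\hat p-\hat p^2)=\|W_1\iota\|^2-\|\iota^TW_1\iota\|^2=\sum_a\|\iota_a^TW_1\iota\|^2+\sum_i\|\Lambda_iW_1\iota\|^2.$$
The identity $W_1\iota_a=\theta_a\big(W_1G_{1a}-W_1\iota(Z_a-Y_a)\big)$ shows that the first sum is $\lesssim t^2(\eta+D)$. Since $\Lambda_1W_1\iota=-\Lambda_1(W_2+W_3)\iota$, the second sum is at most
$$\operatorname{tr}\big(\Lambda_1(W_2+W_3)\big)+\operatorname{tr}\big((\Lambda_2+\Lambda_3)W_1\big)\le\eta.$$
Take $p=[\hat p]$, and use Lemma 2.1(2) and the Lipschitz bound. □

### 3.2. General equations: copying the unknown

To remove the nesting assumption, we place six copies of $q$ inside a larger projection and impose each equation on its own copy. Let $O=I_3-\frac23\mathbf 1\mathbf 1^T$, a symmetric orthogonal matrix with no zero entry. Define

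$$\Sigma=\begin{pmatrix}I_3&0\\0&-I_3\end{pmatrix},\qquad\Omega=\begin{pmatrix}0&O\\O&0\end{pmatrix},\qquad\Gamma=\tfrac12\big(I-\tfrac35\Sigma+\tfrac45\Omega\big),$$

$$p(q)=\Gamma\otimes I+\tfrac35\,\Sigma\otimes q.\tag{6}$$

The involutions $\Sigma$ and $\Omega$ anticommute. For a projection $q$ on $\mathbb R^N$, the matrix
$$2p(q)-I=\tfrac35\Sigma\otimes(2q-I)+\tfrac45\Omega\otimes I$$
is therefore a symmetric involution of trace zero. So $p(q)$ is a projection of rank $3N$, whatever the rank of $q$. Likewise, $\Gamma$ is a projection of rank 3.

**Theorem 3.2 (Simulation).** *Take a system of five equations on $\mathbb R^N$, and let $m\ge3$, $r\ge60N$ and $0<t\le1$. There is an explicit instance $S=S(t)$ of the form (5), with $D=6N$, such that:*

1. *Every projection $q$ gives a triple $W=W(q,t)$, analytic in $(q,t)$ including at $t=0$, with*
$$\operatorname{err}_S(W)\lesssim t^2N+t^{-20}\operatorname{res}(q),\qquad\|\iota^TW_1\iota-p(q)\|_{op}\lesssim t^2.$$
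2. *For every triple $W$ there is a projection $q$ with*
$$\operatorname{res}(q)+\|\iota^TW_1\iota-p(q)\|^2\lesssim\operatorname{err}_S(W)+t^2N.$$

*Proof.* Let $E_b=e_be_b^T\in\mathbb R^{6\times6}$ and $\sigma_b=\Sigma_{bb}$. Set $\Pi_0=0$ and, for $b=1,\dots,5$,
$$\Pi_{2b-1}=\Pi_{2b-2}+E_b\otimes R_b,\qquad\Pi_{2b}=\Pi_{2b-2}+E_b\otimes I.$$
For an unknown projection $p$ on $\mathbb R^6\otimes\mathbb R^N$, write $\Delta=p-\Gamma\otimes I$ and impose

$$\Pi_{2b-1}\big(\Delta(E_b\otimes Y_b)-\tfrac35\sigma_bE_b\otimes Z_b\big)=0,\qquad\Pi_{2b}\,\Delta\,(I-\Pi_{2b})=0.\tag{7}$$

After division by 2, these equations form a nested system (4). Call its residual $\operatorname{res}'$. Substituting (6) gives $\operatorname{res}'(p(q))=\frac9{100}\operatorname{res}(q)$. So the first claim follows from Lemma 3.1(1).

For the second claim, by Lemma 3.1(2) and the Lipschitz bound, it suffices to show that a projection $p$ with $\operatorname{res}'(p)=\epsilon^2$ lies within $O(\epsilon)$ of some $p(q)$.

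The second family in (7) bounds every off-diagonal block of $\Delta$ by $O(\epsilon)$. Let $A_1,\dots,A_6$ be the diagonal blocks of $2p-I$, which are contractions. Then
$$B=\operatorname{diag}(A_1,\dots,A_6)+\tfrac45\Omega\otimes I$$
is within $O(\epsilon)$ of the involution $2p-I$, and $\|B\|_{op}\le2$. Hence $\|B^2-I\|\lesssim\epsilon$.

The diagonal blocks of $B^2-I$ are $A_b^2-\frac9{25}I$. Its other blocks are $\frac45\Omega_{bc}(A_b+A_c)$. Since $\Omega_{bc}\ne0$ whenever $b\le3<c$, we obtain $\|A_b-\sigma_bA_1\|\lesssim\epsilon$ for all $b$. Finally, $\hat q=\frac12(I+\frac53A_1)$ satisfies
$$\hat q^2-\hat q=\tfrac{25}{36}\big(A_1^2-\tfrac9{25}I\big).$$
By Lemma 2.1(1), $q=[\hat q]$ is within $O(\epsilon)$ of $\hat q$. Thus $\|p-p(q)\|\lesssim\epsilon$. □

**Complexity and tensoring.** For rational input and rational $t$, the constructions in Lemma 2.2 and Theorem 3.2 take polynomial time and give rational factors of the $S_j$. They also commute with tensoring. If every coefficient of the system is tensored with $I_s$ and $r$ is replaced by $rs$, then the resulting instance is $S\otimes I_s=(S_j\otimes I_s)_j$.

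## 4. Semidefinite models of arbitrary size

A *semidefinite relaxation* of $\mathcal F(m,r)$ is any set
$$\mathcal K=\{W:\ A(W,y)\succeq0\text{ for some }y\}\supseteq\mathcal F(m,r),$$
where $A$ is an affine map into symmetric matrices. The size of $A$, the number of auxiliary variables and the real coefficients are unrestricted. Examples are (2) and each level of the moment hierarchy. Put $\operatorname{sdp}_{\mathcal K}(S)=\inf_{W\in\mathcal K}\operatorname{err}_S(W)$.

Let $\mathcal M$ be the compact manifold of triples. A function of a triple is evaluated on $\mathcal K$ by adding the last $m-2$ matrices. In this section, constants may depend on $m$, $r$ and $\mathcal K$.

We use four standard facts from real algebraic geometry (see [2, 22]):

- Semialgebraic surjections have semialgebraic sections.
- A semialgebraic function on $\mathcal M$ is analytic on a dense open subset.
- Sums of squares of polynomials of bounded degree form a closed cone.
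- (Łojasiewicz) If $f\ge0$ is continuous and semialgebraic on a compact semialgebraic set and has a zero, then $\operatorname{dist}(x,f^{-1}(0))\le Cf(x)^\gamma$ for some $C,\gamma>0$.

The first lemma is the usual passage from lifts to sums of squares [11, 22, 8], together with a bound on the coefficients.

**Lemma 4.1.** *There are a nonempty open set $\mathcal O\subseteq\mathcal M$ and a bounded analytic map $\varphi:\mathcal O\to\mathbb R^\nu$ with the following property. Every affine function $f$ of a triple that is nonnegative on $\mathcal K$ can be written on $\mathcal O$ as $f=\varphi^TB\varphi$, with $B\succeq0$ and $\operatorname{tr}B\lesssim\max_{\mathcal M}f$.*

*Proof.* Restrict $z=(W,y)$ to the affine hull of $\{A\succeq0\}$, and remove the common kernel of the matrices $A(z)$. The inequality $A(z)\succeq0$ is now strictly feasible. By SDP duality, $f=\operatorname{tr}(QA(z))+b$ on this affine hull, with $Q\succeq0$ and $b\ge0$.

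Choose a feasible $z(W)$ over each $W\in\mathcal M$, semialgebraically. Then
$$f(W)=\|Q^{1/2}A(z(W))^{1/2}\|^2+b.$$
So $f$ is a sum of squares from one fixed space, spanned by $1$ and the entries of $A(z(W))^{1/2}$. These functions are semialgebraic, hence analytic and bounded on some nonempty open set $\mathcal O$.

Let $\varphi$ list a basis of their restrictions to $\mathcal O$. Then $f=\varphi^TB\varphi$ with $B\succeq0$. The matrix $\int_{\mathcal O}\varphi\varphi^T$ is positive definite, so integrating this identity bounds $\operatorname{tr}B$. □

Next we need a polynomial that is at least 1, although sums of squares certify no positive lower bound for it.

**Lemma 4.2.** *There is a quartic form $g(v_0,\dots,v_3)$ that is a sum of squares, satisfies $g(v)\ge|v|^4$, and is such that $g(1,\xi)-c$ is not a sum of squares of polynomials in $\xi\in\mathbb R^3$ for any $c>0$.*

*Proof.* By Hilbert [13], some nonnegative quartic form $f$ in four variables is not a sum of squares. The cone of sums of squares is closed and has $|v|^4$ in its interior. So there is a least $\lambda>0$ for which $f+\lambda|v|^4$ lies in the cone. Put $g=f/\lambda+|v|^4$.

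Since $g$ is on the boundary of the cone, some nonzero linear functional $\mu$ is nonnegative on the cone and vanishes at $g$. Fourth powers of linear forms span the quartics, so after a rotation $\mu(v_0^4)>0$. Then $\mu(g-cv_0^4)<0$ for every $c>0$. A representation of $g(1,\xi)-c$ by squares would use polynomials of degree at most two, and homogenizing it would put $g-cv_0^4$ in the cone. □

**Theorem 4.3 (Infinite gap).** *There is an absolute constant $r_0$ with the following property. For all $m\ge3$ and $r\ge r_0$, every semidefinite relaxation $\mathcal K$ of $\mathcal F(m,r)$, and every $\alpha\ge1$, there is a positive definite tuple $S$ with*
$$\operatorname{sdp}_{\mathcal K}(S)<\operatorname{opt}(S)/\alpha.$$

*Proof.* We embed a shrinking copy of the problem of minimizing $g(1,\xi)$ into the set $\mathcal O$.

*Step 1: a fixed system.* Consider the projections $q_0$ on $\mathbb R^4\otimes\mathbb R^4$ that have trace one and whose entries $(q_0)_{ij,kl}$ are symmetric in all four indices. Such a projection is $ww^T$, where the $4\times4$ array $w$ is symmetric and has vanishing $2\times2$ minors. So these projections are exactly the matrices $vv^T\otimes vv^T$ with $|v|=1$.

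The conditions on $q_0$ are finitely many linear equations $\operatorname{tr}(q_0F)=c$. To put them in the form (3), work on $\mathbb R^{16}\otimes\mathbb R^{16}$. Require $q$ to commute with the coordinate sign changes and transpositions of the first factor, which forces $q=I\otimes q_0$. Let $R$ project onto $\sum_ie_i\otimes e_i$. Then
$$R\big(q(I\otimes F)-\tfrac c{16}I\big)R=\tfrac1{16}\big(\operatorname{tr}(q_0F)-c\big)R,$$
so each linear equation has the form (3) after scaling.

Lemma 2.2 now gives a fixed system of five equations, on some $\mathbb R^N$, whose solutions are exactly
$$q(v)=I\otimes vv^T\otimes vv^T,\qquad|v|=1.$$
Set $r_0=60N$, and let $S(t)$ be the instance of Theorem 3.2. By the Łojasiewicz inequality, every projection $q$ is within $O(\operatorname{res}(q)^\gamma)$ of some $q(v)$, for a fixed $\gamma\in(0,\frac12]$.

*Step 2: the objective.* For $0<\epsilon\le1$, let
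$$g_\epsilon(v)=g(v_0,v_1/\epsilon,v_2/\epsilon,v_3/\epsilon).$$
This form is at least 1 on the unit sphere. Since $g$ is a sum of squares, we have $g_\epsilon(v)=\operatorname{tr}(F_\epsilon q(v))$ for some $F_\epsilon\succeq0$ with $\|F_\epsilon\|\lesssim\epsilon^{-4}$.

Take a unit vector $x\in\ker\Gamma$. The identity $\Sigma(2\Gamma-I)+(2\Gamma-I)\Sigma=-\frac65I$ gives $x^T\Sigma x=\frac35$. By (6), the positive semidefinite matrix $\Theta_\epsilon=\frac{25}9xx^T\otimes F_\epsilon$ therefore satisfies
$$\operatorname{tr}\big(\Theta_\epsilon\,p(q(v))\big)=g_\epsilon(v).$$
Fix an integer $\beta\ge5/\gamma$, put $t=\epsilon^\beta$, and define the positive definite instance
$$S_1^\epsilon=t^{-1}S_1(t)+tI+\iota\Theta_\epsilon\iota^T,\qquad S_j^\epsilon=t^{-1}S_j(t)+tI\quad(j\ge2).$$

*Step 3: the optimum stays large.* Suppose that $\operatorname{err}_{S^\epsilon}(W)\le1$. Then $\operatorname{err}_{S(t)}(W)\le t$. Theorem 3.2(2) and Step 1 give a unit vector $v$ with $\|\iota^TW_1\iota-p(q(v))\|\lesssim t^\gamma\le\epsilon^5$. Hence
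$$\operatorname{err}_{S^\epsilon}(W)\ge\operatorname{tr}(\Theta_\epsilon\,\iota^TW_1\iota)\ge g_\epsilon(v)-O(\epsilon)\ge1-O(\epsilon).$$
So $\operatorname{opt}(S^\epsilon)\ge\frac12$ for all small $\epsilon$.

*Step 4: the relaxation does not.* For $y\in\mathbb R^3$, let
$$v(y)=\frac{(1,y)}{\sqrt{1+|y|^2}},\qquad\Psi(y,t)=W(q(v(y)),t).$$
The map $\Psi$ is analytic near $(0,0)$. The orthogonal group acts transitively on $\mathcal M$. After conjugating the whole construction by one fixed orthogonal matrix, which does not change $\operatorname{opt}$, we may assume $\Psi(0,0)\in\mathcal O$.

For fixed $\xi\in\mathbb R^3$, Theorem 3.2(1) gives, as $\epsilon\to0$,

$$\operatorname{err}_{S^\epsilon}\big(\Psi(\epsilon\xi,\epsilon^\beta)\big)=\frac{g(1,\xi)}{(1+\epsilon^2|\xi|^2)^2}+O(t+\epsilon^{-4}t^2)\longrightarrow g(1,\xi).\tag{8}$$

Suppose the theorem fails for $\mathcal K$ and $\alpha$. By Step 3, the function $f_\epsilon=\operatorname{err}_{S^\epsilon}-\frac1{2\alpha}$ is nonnegative on $\mathcal K$ for small $\epsilon$. Lemma 4.1 gives $f_\epsilon=\varphi^TB_\epsilon\varphi$ on $\mathcal O$, where $B_\epsilon\succeq0$ and $\operatorname{tr}B_\epsilon\lesssim t^{-21}=\epsilon^{-21\beta}$.

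Let $\tau$ be the Taylor polynomial of $\varphi\circ\Psi$ at $(0,0)$ of degree $21\beta$, and set
$$P_\epsilon(\xi)=\tau(\epsilon\xi,\epsilon^\beta)^T\,B_\epsilon\,\tau(\epsilon\xi,\epsilon^\beta).$$
This polynomial in $\xi$ is a sum of squares and has degree at most $42\beta$. For fixed $\xi$, the Taylor remainder is $O(\epsilon^{21\beta+1})$, so
$$P_\epsilon(\xi)=f_\epsilon\big(\Psi(\epsilon\xi,\epsilon^\beta)\big)+O(\epsilon).$$
By (8), $P_\epsilon$ converges pointwise to $g(1,\xi)-\frac1{2\alpha}$. The degrees are bounded, so the coefficients converge too, and the limit is a sum of squares. This contradicts Lemma 4.2. □

**Comparison with exact representability.** Taking $\alpha=1$ shows that the convex hull of $\mathcal F(m,r)$ is not the projection of a spectrahedron, a statement of the kind proved in [22, 8]. That statement alone would leave open an SDP within 1% of the error on every instance. Theorem 4.3 excludes every finite factor while the dimension stays fixed.

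## 5. Computational consequences

Both remaining results come from graph coloring. Let $\mathcal G$ be a loopless multigraph with nonempty edge multiset $E$. A *coloring of level $s$* assigns to each vertex $u$ three projections $Q_{u1},Q_{u2},Q_{u3}$ on $\mathbb R^s$ that sum to $I$. Define
$$\delta_s(\mathcal G)=\min_Q\frac1{s|E|}\sum_{uv\in E}\sum_{c=1}^3\|Q_{uc}Q_{vc}\|^2.$$
Thus $\delta_1$ is the least fraction of monochromatic edges in an ordinary 3-coloring. We use two known theorems, both valid for some absolute $\delta_0>0$.

- **Petrank [21].** It is NP-hard to distinguish $\delta_1=0$ from $\delta_1\ge\delta_0$.
- **Culf and Mastel [7, Theorem 4.14 and Section 8].** There is a computable map from Turing machines to multigraphs such that $\inf_s\delta_s=0$ if the machine halts, and $\inf_s\delta_s\ge\delta_0$ otherwise.

The second statement is the assignment-algebra form of their 3-coloring theorem. We have replaced rational edge weights by multiplicities, and complex matrices by real matrices of twice the size.

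**Lemma 5.1.** *Fix $m\ge3$. From $\mathcal G$ and a rational $t\in(0,1]$, one can construct in polynomial time an instance $S$, with $r\asymp|E|^2$ independent of $t$, such that $S_j\succeq t^2I$, $\|S_j\|_{op}\lesssim t^{-20}$ and, for every $s$,*

$$\delta_s\ \lesssim\ \frac{\operatorname{opt}(S\otimes I_s)}{rs}\ \lesssim\ mt^2+t^{-20}\delta_s.\tag{9}$$

*Proof.* Complete each edge to a triangle using a new vertex. Index $N=9|E|$ coordinates by (triangle, corner, color). Put two coordinates in the same *class* if they have the same vertex and color. Let $n_0$ be the power of two with $N\le n_0<2N$. We impose $4n_0$ equations on $q$.

1. Label the coordinates by distinct binary vectors $x$ of length $\log_2n_0$. For every binary vector $y$ of this length, $q$ commutes with $\operatorname{diag}((-1)^{x\cdot y})$.
2. Identify each class of size $z$ with $\mathbb Z/z\mathbb Z$. For $a=1,\dots,n_0$, $q$ commutes with the involution acting as $i\mapsto a-i$ on every class.
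3. Let $U=\frac13\mathbf 1\mathbf 1^T\in\mathbb R^{3\times3}$. For $R=I\otimes U\otimes I$ and for $R=I\otimes I\otimes U$, include $n_0$ copies of $R(q-\frac13I)R=0$.

Tensor this system with $I_s$. We claim that

$$\min_q\operatorname{res}(q)\asymp n_0|E|\,s\,\delta_s.\tag{10}$$

Let $\mathcal A$ consist of the block diagonal matrices whose $s\times s$ blocks depend only on the class. It is the commutant of the signed permutations that preserve each class. For a symmetric $q$ with blocks $q_{ij}$,
$$\operatorname{dist}(q,\mathcal A)^2=\sum_{i\ne j}\|q_{ij}\|^2+\sum_{\text{classes}}\frac1{2z}\sum_{i,j\in\text{class}}\|q_{ii}-q_{jj}\|^2.$$
The average of $\|\rho q\rho-q\|^2$ over the first family of involutions is twice the first sum. Its average over the second family is at least the second sum, because each residue modulo $z$ occurs for at least $n_0/(2z)$ values of $a$. So $\operatorname{dist}(q,\mathcal A)^2\lesssim\operatorname{res}(q)/n_0$. By Lemma 2.1(3) and the Lipschitz bound, restricting to $q\in\mathcal A$ changes the minimum in (10) by at most a constant factor.

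A projection $q\in\mathcal A$ is a family of projections $Q_{uc}$. Its residual is $n_0\Phi/9$, where
$$\Phi=\sum_{\text{triangles }\triangle}\Big(\sum_{u\in\triangle}\big\|\textstyle\sum_cQ_{uc}-I\big\|^2+\displaystyle\sum_c\big\|\textstyle\sum_{u\in\triangle}Q_{uc}-I\big\|^2\Big).$$

For the upper bound in (10), take an optimal coloring. For each edge $uv$, put $A_c=I-Q_{uc}-Q_{vc}$ and give the new vertex the projections $[A_c]$. We have $\sum_cA_c=I$ and $A_c^2-A_c=Q_{uc}Q_{vc}+Q_{vc}Q_{uc}$. Lemma 2.1(1) then gives $\Phi\lesssim|E|s\delta_s$.

For the lower bound, suppose three projections satisfy $\|Q_1+Q_2+Q_3-I\|=\epsilon$. Then $A=Q_1+Q_2$ is within $\epsilon$ of a projection, so
$$2\|Q_1Q_2\|^2\le\|Q_1Q_2+Q_2Q_1\|^2=\|A^2-A\|^2\lesssim\epsilon^2.$$
Keep $Q_1$, replace $Q_2$ by $[(I-Q_1)Q_2(I-Q_1)]$, and replace $Q_3$ by the complement of these two. The new projections sum to $I$, and each has moved by $O(\epsilon)$. Make this correction at every vertex. Applying the displayed inequality to each color in each triangle shows that the corrected coloring has $\sum_{uv,c}\|Q_{uc}Q_{vc}\|^2\lesssim\Phi$. This proves (10).

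Now apply Lemma 2.2, and then Theorem 3.2 with $r=60LN\asymp n_0|E|$. By (10), the least residual at level $s$ is $\asymp rs\,\delta_s$. Finally add $t^2I$ to each $S_j$, which adds $mt^2rs$ to every error at level $s$. The two parts of Theorem 3.2 give the two sides of (9). □

**How well can the error be approximated?**

**Theorem 5.2.** *Fix $m\ge3$. There are $c,\epsilon_0>0$ such that each of the following tasks is NP-hard.*

1. *Approximating $\operatorname{opt}(S)$ within $2^{d^a}$ on positive definite instances, for any fixed positive integer $a$.*
2. *Approximating $\operatorname{opt}(S)$ within $c\kappa^{1/11}$ on instances with $I\preceq S_j\preceq\kappa I$, for any sufficiently large constant $\kappa$.*
3. *Approximating $\max_{W\in\mathcal F(m,r)}\sum_j\operatorname{tr}(C_jW_j)$ within $1-\epsilon_0$, given the data and the clusterings.*

*Proof.* By Petrank's theorem and (9) with $s=1$, it is NP-hard to distinguish $\operatorname{opt}(S)\lesssim mt^2r$ from $\operatorname{opt}(S)\gtrsim r$.

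For the first claim, take $t$ to be a small constant times $2^{-d^a}$. The dimension does not depend on $t$, and the entries have polynomially many bits.

For the second, multiply the instance by $t^{-2}$. Its eigenvalues then lie between 1 and $O(t^{-22})$, so we may take $t^{-22}\asymp\kappa$.

For the third, fix a small constant $t$ and use the data of Section 2.1. The maximum equals $\sum_j\operatorname{tr}S_j-\operatorname{opt}(S)$. The first term is known and is $O(r)$, while the gap in the second is $\Omega(r)$. □

**What is the error per channel?** Suppose the data consist of $s$ channels whose residuals have identical scatter and are mutually uncorrelated. The instance is then $S\otimes I_s$. Taking direct sums shows that $\operatorname{opt}(S\otimes I_s)$ is subadditive in $s$, so
$$\operatorname{opt}_\infty(S):=\lim_{s\to\infty}\frac{\operatorname{opt}(S\otimes I_s)}s=\inf_s\frac{\operatorname{opt}(S\otimes I_s)}s.$$
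For $m=2$, Fan's theorem gives $\operatorname{opt}_\infty=\operatorname{opt}$, so nothing is gained by mixing channels.

**Theorem 5.3.** *Fix $m\ge3$ and $\alpha\ge1$. No algorithm approximates $\operatorname{opt}_\infty(S)$ within a factor $\alpha$ on all rational positive definite instances.*

*Proof.* Apply Lemma 5.1 to the multigraph of Culf and Mastel, and take the infimum over $s$ in (9). If the machine halts, then $\operatorname{opt}_\infty(S)\lesssim mt^2r$. Otherwise $\operatorname{opt}_\infty(S)\gtrsim r$. For a small $t$ depending only on $m$ and $\alpha$, an approximation would decide the halting problem. □

## 6. Summary

The spectral solution of the subspace step in PQ ends at two subspaces. A third subspace lets the quantization error enforce arbitrary linear equations on a projection. As a result, no semidefinite relaxation has a finite gap, approximation is NP-hard, and the multichannel limit is uncomputable.

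These are worst-case statements for prescribed cluster assignments, and they do not conflict with the retrieval results in [18]. Our constant $r_0$ is large, and in Section 5 the number of clusters grows with $d$. The least dimension in which every relaxation has infinite gap remains open, as does the correct exponent of $\kappa$ between $1/11$ and $1$.
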